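\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tg}{\tilde{g}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}

\title{Best of Both Worlds in Smoothed Online Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of the best-of-both-worlds theorem of Zhang, He, Jiang, and Lu (2026).
It states that a learner with lookahead can combine two arbitrary experts and pay, switching
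costs included, at most $O(1)$ more than one and $O(\sqrt{T\ln T})$ more than the other, even
if the convex hitting costs are unbounded. The original proof reduces to bounded inputs and
then invokes a theorem on the Discounted-Normal-Predictor. We show that one multiplicative
update suffices, and that its analysis consists of adding two elementary inequalities and
telescoping. The argument covers the $\ell_2$-norm and squared $\ell_2$-norm switching costs at
once, holds for every $T\ge2$, and lowers the leading constant from $16$ to $\sqrt2$. We also
give a self-contained one-page proof for the original algorithm, UDNP, with its original
constants.
\end{abstract}

\section{Introduction}
In smoothed online learning, a learner pays both for the quality of its decisions and for
revising them, as when servers in a data center are turned on and off to follow demand
\citep{Lin11}. Starting from a point $\x_0$ in a domain $\X$, it chooses
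$\x_1,\ldots,\x_T\in\X$ one at a time and incurs
\[
\cost(\x)=\sum_{t=1}^T\big(f_t(\x_t)+m(\x_t,\x_{t-1})\big),
\]
where $f_t$ is the hitting cost and $m$ is the switching cost. We work in the \emph{lookahead}
setting, where $f_t$ is revealed before $\x_t$ is chosen.

Two metrics compare the learner with a sequence $\bu_0,\ldots,\bu_T\in\X$. The competitive
ratio bounds $\cost(\x)/\cost(\bu)$. Dynamic regret with switching cost bounds
$\cost(\x)-\cost(\bu)$ in terms of the path-length $P_T=\sum_{t=1}^T\|\bu_t-\bu_{t-1}\|$. To
control both, one can combine a competitive expert $E^0$ with a low-regret expert $E^1$. Let
$R_i$ be the learner's total cost minus that of $E^i$. The combination succeeds if $R_0$ is
bounded above by a constant and $R_1$ by a sublinear function of $T$.

\paragraph{Motivation}
\citet[Theorems~8 and~9]{ZHJL26} achieve this with an algorithm called UDNP, for convex hitting
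costs on a convex domain of diameter at most $D$. Put
\begin{equation}\label{eq:K}
K=D\ \text{ if } m(\x,\y)=\|\x-\y\|,\qquad
K=D^2/2\ \text{ if } m(\x,\y)=\tfrac12\|\x-\y\|^2 .
\end{equation}
Their two theorems then become one statement: for any two experts and
$T\ge\max\{8e,16\ln T\}$,
\begin{equation}\label{eq:target}
R_0\le 2K\qquad\text{and}\qquad R_1\le 16K\sqrt{T\ln T}+6K .
\end{equation}
This is the main result that their paper adds to its conference version \citep{ZJLY21}, and it
is the theorem we reprove. Their proof uses an interpolation lemma for each switching cost, a
lemma that passes from unbounded to clipped cost differences, and the guarantee of the
Discounted-Normal-Predictor (DNP) in \citet[Theorem~5]{ZJYY22}. The asymmetry between $R_0$ and
$R_1$, which is the point of \eqref{eq:target}, comes entirely from that cited guarantee. We
look for a proof in which this asymmetry is visible and nothing is imported.

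We make two contributions.

\paragraph{A Proof without DNP}
Let $p_t$ be the weight on $E^1$, and let $\Delta_t$ be the amount by which $E^1$ is cheaper
than $E^0$ in round $t$. We show that the update
\begin{equation}\label{eq:update}
p_t=\min\big\{1,\ p_{t-1}\exp(\eta\Delta_t/K-\eta^2)\big\}
\end{equation}
satisfies a stronger form of \eqref{eq:target} (Theorem~\ref{thm:main}). It uses no
discounting, error function, clipping of inputs, or overriding of weights. Its analysis needs
only Jensen's inequality, $\ln w\le w-1$, and $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$.

\paragraph{A Direct Proof for UDNP}
The original statement names a particular algorithm, so we also prove \eqref{eq:target} for UDNP
itself (Theorem~\ref{thm:udnp}). This proof condenses the known route and includes the analysis
of DNP. It is not needed for Theorem~\ref{thm:main}.

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work and the ideas we borrow.
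Section~\ref{sec:bow} states the results and Section~\ref{sec:analysis} proves them.
Section~\ref{sec:conclusion} concludes, and two short appendices prove the supporting lemmas.

\section{Related Work}\label{sec:related}
We discuss smoothed online learning, aggregation with a preferred expert, and multiplicative
updates under switching costs.

\subsection{Smoothed Online Learning}
Dimension-free competitive ratios are known under growth conditions on the hitting costs, for
online balanced descent and its variants \citep{CGW18,GLSW19} and for the naive and greedy
algorithms \citep{LGW20,ZJLY21}. \citet{ZJLY21,ZHJL26} also obtain $O(\sqrt{T(1+P_T)})$ dynamic
regret with switching cost, using the grid of step sizes of \citet{ZLZ18}. The compatibility of
competitive ratio and regret was studied earlier by \citet{Andrew13} and \citet{DM19}.

\subsection{Aggregation with a Preferred Expert}
Without switching costs, \citet{EKMW08} and \citet{SNL14} obtain constant regret to a
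designated benchmark by running the Prod update \citep{CMS07} from a very unbalanced prior. We
borrow the unbalanced prior and the inequality $\ln(1+s)\ge s-s^2$ behind Prod.

DNP is due to \citet{KP11}. \citet{DM19} show by a potential argument that it tolerates
switching costs, and \citet{ZJYY22} develop this analysis for smoothed online convex
optimization. These results assume bounded inputs. \citet{ZHJL26} remove that assumption under
lookahead, by clipping large cost differences and overriding DNP when they occur. Our proof of
Theorem~\ref{thm:udnp} uses their override argument and the potential of \citet{DM19}. Its
saving is a short self-bounding estimate that replaces a separate regularity analysis of DNP's
confidence function. Table~\ref{tab:results} compares the guarantees.

\begin{table}[t]
\centering
\caption{Aggregation of two experts with lookahead and unbounded cost differences.}
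\label{tab:results}
\smallskip\small
\begin{tabular}{@{}lccc@{}}
\toprule
Algorithm & Horizon & Bound on $R_0/K$ & Bound on $R_1/K$\\
\midrule
UDNP \citep{ZHJL26} & $T\ge\max\{8e,16\ln T\}$ & $2$ & $16\sqrt{T\ln T}+6$\\
UDNP (Theorem~\ref{thm:udnp}) & $T\ge 8e$ & $2$ & $16\sqrt{T\ln T}+6$\\
Algorithm~\ref{alg:main} (Theorem~\ref{thm:main}) & $T\ge2$ & $\sqrt{2/\ln T}$ & $\sqrt{2T\ln T}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multiplicative Updates with Switching Cost}
\citet{BB00} combine online algorithms by exponential weighting, and charge the diameter times
the probability of changing experts. Lemma~\ref{lem:interp} is this coupling followed by
Jensen's inequality. \citet{BCNS12} bound the movement of entropic updates with lookahead. The
lookahead Hedge analysis of \citet{ZJLY21,ZHJL26} pays for movement with a negative
relative-entropy term, by way of Pinsker's inequality.

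The closest relative of \eqref{eq:update} is the mirror descent of \citet{JC22}, which pairs an
entropy-like regularizer with a linear correction term. \citet{QJEZ26} enlarge that correction
to pay for movement costs, and our drift $-\eta^2$ plays the same role. Their method, like the
earlier one of \citet{ZCP22}, acts before seeing the loss and assumes bounded gradients. Our
observation is that with lookahead a constant correction suffices for all real inputs, and the
analysis reduces to one scalar inequality.

\section{Best of Both Worlds}\label{sec:bow}
We use the following assumptions.
\begin{ass}\label{ass:f}
The domain $\X\subseteq\R^d$ is convex, and so is every $f_t:\X\to\R$.
\end{ass}
\begin{ass}\label{ass:m}
The switching cost $m$ is jointly convex on $\X\times\X$ and takes values in $[0,K]$ for a
known $K>0$.
\end{ass}
On a domain of diameter at most $D$, both cases of \eqref{eq:K} satisfy Assumption~\ref{ass:m}.

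The experts start at $\x_0^0=\x_0^1=\x_0$. In round $t$, expert $E^i$ sees $f_t$, proposes
$\x_t^i\in\X$, and pays $C_t^i=f_t(\x_t^i)+m(\x_t^i,\x_{t-1}^i)$. The learner sees
$\Delta_t=C_t^0-C_t^1$, picks $p_t\in[0,1]$, and plays
\begin{equation}\label{eq:play}
\x_t=(1-p_t)\x_t^0+p_t\x_t^1 .
\end{equation}
This identity also holds at $t=0$, whatever $p_0$ is. We have
$R_i=\cost(\x)-\sum_{t=1}^TC_t^i$. The next lemma makes the problem one-dimensional, and
contains Lemmas~1 and~2 of \citet{ZHJL26}.

\begin{lem}\label{lem:interp}
Under Assumptions~\ref{ass:f} and~\ref{ass:m}, for any $p_0,\ldots,p_T\in[0,1]$ and
$i\in\{0,1\}$,
\[
R_i\le\sum_{t=1}^T\big((i-p_t)\Delta_t+K|p_t-p_{t-1}|\big).
\]
\end{lem}

\subsection{Technical Challenges}
Exponential weighting with lookahead already tolerates unbounded costs. The difficulty is the
bound on $R_0$. With step size $\eta/K$, paying for $K|p_t-p_{t-1}|$ through Pinsker's
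inequality leaves a remainder of order $\eta K$ in each round, which counts against both
experts. We instead prove an inequality whose remainder is $\eta Kp_t$. A remainder
proportional to $p_t$ acts as a fee of $\eta K$ per round for following $E^1$. Once the
algorithm adds this fee to the cost of $E^1$, it appears in the bound on $R_1$ only.

\subsection{A Multiplicative Update}
Adding the fee replaces $\Delta_t$ by $\Delta_t-\eta K$. This gives \eqref{eq:update} and
Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Multiplicative Aggregation with Lookahead}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Experts $E^0$ and $E^1$, the horizon $T\ge2$, and the bound $K$
\STATE Set $p_0=1/\sqrt T$ and $\eta=\sqrt{(\ln T)/(2T)}$
\FOR{$t=1,\ldots,T$}
\STATE Pass $f_t$ to the experts, collect $\x_t^0$ and $\x_t^1$, and compute $\Delta_t$
\STATE Set $p_t=\min\{1,\ p_{t-1}\exp(\eta\Delta_t/K-\eta^2)\}$
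\STATE Play $\x_t=(1-p_t)\x_t^0+p_t\x_t^1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:m}, for any $T\ge2$ and any two experts started at
$\x_0$, Algorithm~\ref{alg:main} satisfies
\[
\cost(\x)\le\min\left\{\sum_{t=1}^TC_t^0+K\sqrt{\frac{2}{\ln T}},\ \
\sum_{t=1}^TC_t^1+K\sqrt{2T\ln T}\right\}.
\]
\end{thm}
\noindent\textbf{Remark:} Since $\sqrt{2/\ln 2}<2$, both bounds in \eqref{eq:target} follow,
for both switching costs. Algorithm~\ref{alg:main} is deterministic and uses the same
information as UDNP. No bound on the hitting costs, their gradients, or $\Delta_t$ is assumed.

\subsection{The UDNP Algorithm}
We recall UDNP, with its parameter $Z$ set to $1/T$ as in \citet{ZHJL26}. Let $\Pi_J$ denote
projection onto an interval $J$. After a change of variable in the error function, its
confidence function is
\[
g(x)=\Pi_{[0,1]}[\tg(x)],\qquad
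\tg(x)=\frac{1}{8T}\,e^{x^2/(16T)}\int_0^xe^{-s^2/(16T)}\,ds .
\]
Starting from $\theta_1=0$ and $p_0=0$, UDNP plays \eqref{eq:play} with
\[
q_t=g(\theta_t),\qquad
b_t=\Pi_{[-1,1]}\Big[\frac{\Delta_t}{2K}\Big],\qquad
p_t=\begin{cases}1,&b_t=1,\\ 0,&b_t=-1,\\ q_t,&|b_t|<1,\end{cases}\qquad
\theta_{t+1}=\Big(1-\frac1T\Big)\theta_t+b_t .
\]

\begin{thm}\label{thm:udnp}
Under Assumptions~\ref{ass:f} and~\ref{ass:m}, for any $T\ge8e$ and any two experts started at
$\x_0$, UDNP satisfies \eqref{eq:target}.
\end{thm}
\noindent\textbf{Remark:} The two cases of \eqref{eq:K} give Theorems~8 and~9 of
\citet{ZHJL26} as stated there. Their condition $T\ge16\ln T$ is not needed.

\subsection{Competitive Ratio and Dynamic Regret}
For completeness, we derive the two applications of \citet{ZHJL26} from
Theorem~\ref{thm:main}. Here Assumption~\ref{ass:f} holds, $\X$ has diameter at most $D$,
$T\ge2$, and each $f_t$ is nonnegative with minimizer $\bv_t$. The \emph{naive} expert plays
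$\bv_t$. The \emph{greedy} expert $G_\gamma$, for $\gamma>0$, plays
\[
\y_t=\argmin_{\y\in\X}\Big(f_t(\y)+\frac\gamma2\|\y-\y_{t-1}\|^2\Big),\qquad \y_0=\x_0,
\]
where, as in that paper, the minimum is taken to be attained. Write $\mathcal A(E^0,E^1)$ for
Algorithm~\ref{alg:main}. Its output can serve as an expert, so it can be chained in the way
DNP is chained by \citet{DM19} and \citet{ZJYY22}. Let $N=1+\lfloor\frac12\log_2(1+2T)\rfloor$
and $\gamma_j=2^{1-j}\sqrt T/D$, and define $B_1=G_{\gamma_1}$ and
$B_j=\mathcal A(B_{j-1},G_{\gamma_j})$ for $2\le j\le N$.

\begin{cor}\label{cor:bow}
In each case below, the first bound holds for all comparator sequences with $\bu_0=\x_0$, and
the second for all comparator sequences.
\begin{enumerate}
\item[(i)] Let $m(\x,\y)=\|\x-\y\|$, and let $f_t(\x)-f_t(\bv_t)\ge\alpha\|\x-\bv_t\|$ on $\X$
with $\alpha>0$. Then $\mathcal A(\mathrm{naive},B_N)$ satisfies
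\begin{align*}
\cost(\x)&\le\max(1,2/\alpha)\cost(\bu)+2D,\\
\cost(\x)&\le\textstyle\sum_{t=1}^Tf_t(\bu_t)+\frac54\sqrt{T(D^2+2DP_T)}+5D\sqrt{T\ln T}.
\end{align*}
\item[(ii)] Let $m(\x,\y)=\frac12\|\x-\y\|^2$, and let
$f_t(\x)-f_t(\bv_t)\ge\frac\lambda2\|\x-\bv_t\|^2$ on $\X$ with $\lambda>0$. Then
$\mathcal A(G_{\lambda/(\lambda+\sqrt\lambda)},G_1)$ satisfies
\begin{align*}
\cost(\x)&\le(1+2/\sqrt\lambda)\cost(\bu)+D^2,\\
\cost(\x)&\le\textstyle\sum_{t=1}^Tf_t(\bu_t)+\frac12\|\bu_0-\x_0\|^2+DP_T+D^2\sqrt{T\ln T}.
\end{align*}
\end{enumerate}
\end{cor}
\noindent\textbf{Remark:} Each bound is at most its counterpart in Corollaries~1 and~2 of
\citet{ZHJL26}. In (i), the chain $B_N$ takes the place of their lookahead SAder, so a single
meta-algorithm is enough.

\section{Analysis}\label{sec:analysis}
Throughout this section, $i\in\{0,1\}$.

\subsection{Proof of Theorem~\ref{thm:main}}
All weights are positive, so we may put $r_t=\ln(p_t/p_{t-1})$. Also $\eta\le1/2$, because
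$(\ln T)/T\le1/e$. We bound the two terms of Lemma~\ref{lem:interp} in turn. First,
\begin{equation}\label{eq:A}
(i-p_t)\,\eta\Delta_t/K\le(i-p_t)(r_t+\eta^2).
\end{equation}
If $p_t<1$, this is an equality by \eqref{eq:update}. If $p_t=1$, it holds because
$\eta\Delta_t/K\ge r_t+\eta^2$ and $i-p_t\le0$. Second,
\begin{equation}\label{eq:B}
p_t-p_{t-1}+\eta|p_t-p_{t-1}|\le p_t(r_t+\eta^2).
\end{equation}
To see this, let $z=p_{t-1}/p_t$ and choose $s=\pm\eta$ so that $s(1-z)=\eta|1-z|$. The left
side of \eqref{eq:B}, divided by $p_t$, equals
\[
(1+s)(1-z)=s+1-(1+s)z\le s-\ln(1+s)-\ln z\le\eta^2+r_t,
\]
where we used $1-w\le-\ln w$ and then $\ln(1+s)\ge s-s^2$.

Add \eqref{eq:A} and \eqref{eq:B}. The terms $p_t(r_t+\eta^2)$ cancel, and both $r_t$ and
$p_t-p_{t-1}$ telescope when summed over $t$. By Lemma~\ref{lem:interp},
\[
\frac{\eta}{K}R_i\le p_0-p_T+i\Big(\ln\frac{p_T}{p_0}+\eta^2T\Big).
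\]
For $i=0$, this gives $R_0\le Kp_0/\eta=K\sqrt{2/\ln T}$. For $i=1$, we have
$p_0-p_T+\ln p_T\le p_0-1\le0$, and hence
\[
R_1\le\frac K\eta\Big(\ln\frac1{p_0}+\eta^2T\Big)=\frac{K\ln T}{\eta}=K\sqrt{2T\ln T}.
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:udnp}}
\paragraph{Removing the override.}
In every round,
\[
(i-p_t)\frac{\Delta_t}{2K}+|p_t-q_t|\le(i-q_t)b_t .
\]
This is an equality if $|b_t|<1$. The left side is at most $(i-1)+(1-q_t)$ if $b_t=1$, and at
most $-i+q_t$ if $b_t=-1$. Since $p_0=q_1=0$, the triangle inequality gives
$\sum_{t=1}^T|p_t-p_{t-1}|\le\sum_{t=1}^T(2|p_t-q_t|+|q_{t+1}-q_t|)$. Thus
Lemma~\ref{lem:interp} yields
\begin{equation}\label{eq:reduce}
\frac{R_i}{2K}\le\sum_{t=1}^T\Big((i-q_t)b_t+\frac12|q_{t+1}-q_t|\Big).
\end{equation}

\paragraph{The slope of $g$.}
The function $g$ is nondecreasing and Lipschitz, vanishes on $(-\infty,0]$, and has
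$g(1)\le e/(8T)\le1/2$. It equals $1$ on $[U,\infty)$ for $U=4\sqrt{T\ln T}$, since restricting
the integral to $[0,\sqrt{8T}]$ shows that $\tg(U)\ge\sqrt{T/(8e)}\ge1$. Differentiation gives
$8T\tg'(s)=1+s\tg(s)$, so $8Tg'(s)\le1+sg(s)$ away from the two corners of $g$.

Fix $t$, write $x=\theta_t$ and $y=\theta_{t+1}$, and let $M$ be the least Lipschitz constant
of $g$ on the segment between them. By induction $|x|,|y|\le T$, and so
$|y-x|=|b_t-x/T|\le2$. For $s$ in the segment, other than a corner,
\[
8Tg'(s)\le1+xg(x)+(s-x)g(x)+s\big(g(s)-g(x)\big)\le1+xg(x)+2g(x)+2TM .
\]
Moreover, $2g(x)\le1+xg(x)$: use $g(x)\le1$ when $x\ge1$, and $g(x)\le1/2$ and $xg(x)\ge0$
otherwise. Taking the supremum over $s$ and rearranging, we obtain
\begin{equation}\label{eq:slope}
3M\le\big(1+xg(x)\big)/T .
\end{equation}

\paragraph{Telescoping.}
We have $b_t=(y-x)+x/T$, $\int_x^y(g(s)-g(x))\,ds\le2M$, and $\frac12|g(y)-g(x)|\le M$. So the
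$t$-th term of \eqref{eq:reduce} is at most
\[
\int_x^y\big(i-g(s)\big)\,ds+\frac{(i-g(x))\,x}{T}+3M
\le\int_x^y\big(i-g(s)\big)\,ds+\frac{1+i(U+2)}{T}.
\]
For $x\le U+2$, this inequality follows from \eqref{eq:slope}. For $x>U+2$, it holds because
$g(x)=1$ and $M=0$. The integrals sum to $\int_0^{\theta_{T+1}}(i-g(s))\,ds\le iU$. Therefore
$R_i\le2K\big(1+i(2U+2)\big)$, which is \eqref{eq:target}.

\subsection{Proof of Corollary~\ref{cor:bow}}
We use the following bounds on the experts. They are due to \citet{ZJLY21,ZHJL26}, whose
arguments are condensed in Appendix~\ref{app:experts}.

\begin{lem}\label{lem:experts}
For any $\gamma>0$ and any comparator sequence, the decisions of $G_\gamma$ satisfy
\begin{equation}\label{eq:greedy}
\sum_{t=1}^T\Big(f_t(\y_t)+\frac\gamma2\|\y_t-\y_{t-1}\|^2-f_t(\bu_t)\Big)
\le\frac\gamma2\big(\|\bu_0-\x_0\|^2+2DP_T\big).
\end{equation}
If $\bu_0=\x_0$, then the naive expert pays at most $\max(1,2/\alpha)\cost(\bu)$ in case (i),
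and $G_{\lambda/(\lambda+\sqrt\lambda)}$ pays at most $(1+2/\sqrt\lambda)\cost(\bu)$ in case
(ii).
\end{lem}

Theorem~\ref{thm:main} and Lemma~\ref{lem:experts} immediately give (ii) and the first bound in
(i). For the remaining bound, put $S=D^2+2DP_T$. By \eqref{eq:greedy} and
$a\le\gamma a^2/2+1/(2\gamma)$, the cost of $G_\gamma$ exceeds $\sum_tf_t(\bu_t)$ by at most
$\gamma S/2+T/(2\gamma)$. Since $0\le P_T\le TD$, some $j\le N$ has
$1\le\gamma_j\sqrt{S/T}\le2$, and its excess is at most $\frac54\sqrt{TS}$. On the way from
$G_{\gamma_j}$ to the output, Theorem~\ref{thm:main} is applied at most twice on the side of
$E^1$ and at most $N-1$ times on the side of $E^0$. As $1+2T\le T^3$, we have
$N-1\le2.17\ln T$. The added cost is therefore at most
$2D\sqrt{2T\ln T}+2.17D\sqrt{2\ln T}\le5D\sqrt{T\ln T}$.

\section{Conclusion and Future Work}\label{sec:conclusion}
With lookahead, the best-of-both-worlds guarantee follows from one multiplicative update.
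Inequality \eqref{eq:B} pays for changes of the weight up to a remainder proportional to that
weight, and a constant drift transfers the remainder to the second expert. We have not
addressed two questions.
\begin{enumerate}
\item What is the smallest leading constant in the bound on $R_1$, subject to $R_0=O(K)$?
\item Is there an equally short argument when $T$ is not known in advance?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:interp}}
For the analysis only, draw one $\xi$ uniformly from $[0,1)$, and let $I_t=1$ if $\xi<p_t$ and
$I_t=0$ otherwise. Then $\x_t=\E[\x_t^{I_t}]$ for all $t\ge0$, and
$\Pr(I_t\ne I_{t-1})=|p_t-p_{t-1}|$. By Jensen's inequality,
\[
f_t(\x_t)+m(\x_t,\x_{t-1})
\le\E\big[f_t(\x_t^{I_t})+m(\x_t^{I_t},\x_{t-1}^{I_{t-1}})\big]
\le\E\big[C_t^{I_t}\big]+K|p_t-p_{t-1}| .
\]
The second step holds because replacing $I_{t-1}$ by $I_t$ changes $m$ by at most $K$, and only
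when the two differ. Substitute $\E[C_t^{I_t}]=C_t^i+(i-p_t)\Delta_t$ and sum over $t$.

\section{Proof of Lemma~\ref{lem:experts}}\label{app:experts}
The objective of $G_\gamma$ is $\gamma$-strongly convex and minimized at $\y_t$, so
\begin{equation}\label{eq:three}
f_t(\y_t)+\frac\gamma2\|\y_t-\y_{t-1}\|^2+\frac\gamma2\|\bu_t-\y_t\|^2
\le f_t(\bu_t)+\frac\gamma2\|\bu_t-\y_{t-1}\|^2 .
\end{equation}
Inserting $\|\bu_t-\y_{t-1}\|^2\le\|\bu_{t-1}-\y_{t-1}\|^2+2D\|\bu_t-\bu_{t-1}\|$ and summing
gives \eqref{eq:greedy}.

In case (i), let $c=\max(1,2/\alpha)$ and $\bv_0=\x_0=\bu_0$. Then
\[
\sum_{t=1}^T\|\bv_t-\bv_{t-1}\|\le P_T+2\sum_{t=1}^T\|\bu_t-\bv_t\|
\le cP_T+c\sum_{t=1}^T\big(f_t(\bu_t)-f_t(\bv_t)\big).
\]
Adding $\sum_tf_t(\bv_t)\le c\sum_tf_t(\bv_t)$ proves the claim.

In case (ii), let $\sigma=1/\sqrt\lambda$, so that $1/\gamma=1+\sigma$, and put
$\phi_t=(\frac12+\frac1{4\sigma})\|\bu_t-\y_t\|^2$. Quadratic growth with $f_t\ge0$, and
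Young's inequality, give respectively
\begin{align*}
\tfrac1{4\sigma}\|\bu_t-\y_t\|^2
&\le\tfrac{1}{2\sigma}\big(\|\bu_t-\bv_t\|^2+\|\y_t-\bv_t\|^2\big)
\le\sigma\big(f_t(\bu_t)+f_t(\y_t)\big),\\
\tfrac12\|\bu_t-\y_{t-1}\|^2
&\le\tfrac{1+2\sigma}2\|\bu_t-\bu_{t-1}\|^2+\phi_{t-1}.
\end{align*}
Adding both to $1+\sigma$ times \eqref{eq:three} yields
\[
f_t(\y_t)+\tfrac12\|\y_t-\y_{t-1}\|^2+\phi_t
\le(1+2\sigma)\big(f_t(\bu_t)+\tfrac12\|\bu_t-\bu_{t-1}\|^2\big)+\phi_{t-1}.
\]
Sum over $t$ and use $\phi_0=0\le\phi_T$.

\end{document}
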